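# Branch quasi-greedy bases: selection of a convergent algorithm and logarithmic bounds in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(e_i)$ be a semi-normalized bounded Markushevich basis. Suppose that every vector has at least one weak greedy ordering with bounded partial sums, where the ordering and the weakness parameter may depend on the vector. We prove that a single branch greedy algorithm, with a suitable fixed weakness parameter, is then uniformly bounded and convergent. Our main result is that in Hilbert space the same hypothesis forces the conditionality constants to grow at most like a power of $\log n$, with an exponent depending on the basis. Consequently every weak thresholding algorithm, including ordinary thresholding, gives the best $n$-term approximation up to such a factor. The logarithmic bounds fail in $L_p[0,1]$ for every $1\le p<\infty$ other than $2$.

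*Keywords:* Greedy approximation; Weak thresholding; Conditional bases; Hilbert space; Capacity

**Contents**

1. Introduction
2. Branches and cuts
3. Convergence
4. Capacities
5. Random thinning
6. Branch quasi-greedy systems in Hilbert space
7. Examples

## 1. Introduction

Let $(e_i)$ be a semi-normalized Markushevich basis of a Banach space $X$, with bounded biorthogonal functionals $(e_i^*)$. The Thresholding Greedy Algorithm (TGA) sums the expansion of $x$ in decreasing order of $|e_i^*(x)|$. The basis is *quasi-greedy* (QG) [9] if these sums are bounded by a fixed multiple of $\|x\|$. By a theorem of Wojtaszczyk [12], this happens exactly when the TGA converges for every $x$.

Weak thresholding with parameter $0<\tau<1$ allows any coefficient to be selected whose modulus is at least $\tau$ times the largest one remaining. Each vector thus has a tree of admissible orderings. For a QG basis all its branches converge [10]. Gogyan [8] showed that for the Haar basis of $L_1[0,1]$, which is not QG, a suitably chosen branch converges; see [5] for several variables. Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk [6] then introduced *branch greedy algorithms*, which choose each index by looking only at the currently admissible coefficients. They called a basis *branch quasi-greedy* (BQG) if one such algorithm is uniformly bounded. Two basic questions arise: when does a convergent algorithm exist, and how conditional can a basis admitting one be?

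For an individual algorithm, convergence and uniform boundedness are not equivalent, although they become so under an extra hypothesis [6, Section 3]. In Section 3 we show that no extra hypothesis is needed for the question of existence. If each vector has some branch with bounded partial sums, then one branch greedy algorithm is both uniformly bounded and convergent (Theorem 3.1). Its weakness parameter may be smaller than those of the given branches.

Sections 4–6 treat the second question in Hilbert space. Put $P_Ax=\sum_{i\in A}e_i^*(x)e_i$ and
$$k_n:=\sup_{|A|\le n}\|P_A\|,\qquad \sigma_n(x):=\inf\{\|x-y\|:\ |\operatorname{supp}y|\le n\}.$$
Our main result (Theorem 6.2 and Corollary 6.3) is the following. *If $X$ is a Hilbert space and every vector has a branch with bounded partial sums, then there are constants $C$ and $a$, depending on the basis, such that for $n\ge2$*
$$k_n\le C(\log n)^a\qquad\text{and}\qquad \|x-P_Gx\|\le C\theta^{-1}(\log n)^a\sigma_n(x).\tag{1}$$
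*Here $G$ is any set of $n$ indices obtained from $x$ by weak thresholding with any parameter $0<\theta\le1$.*

For QG bases of Hilbert space, logarithmic estimates are due to Wojtaszczyk [12]. Garrigós and Wojtaszczyk [7] obtained $k_n=O((\log n)^a)$ with $a<1$, and showed that no fixed $a<1$ works for all QG bases. So the logarithms in (1) cannot be omitted. The results of [6] and [2] that pass from one branch to all branches assume near-best approximation along that branch, whereas we assume only boundedness.

The arguments for QG bases use unconditionality for constant coefficients. This can fail badly for BQG bases, and (1) is false in $L_p[0,1]$ for $1\le p<\infty$, $p\ne2$ (Section 7). Our proof is modelled instead on a fact of classical potential theory: a Cantor set of critical dimension can have positive Hausdorff measure and zero capacity (see [3]). From a failure of (1) we construct an analogue of such a set among the indices of the basis. Small capacity provides a vector of small norm with large coefficients on the set. The measure estimate shows that no weak thresholding of this vector has comparably small norm.

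We do not decide whether every BQG basis of Hilbert space is actually QG.

## 2. Branches and cuts

Scalars are real until Remark 6.4. Throughout, $\|e_i\|\le M$ and $\|e_i^*\|\le M$. We identify $x$ with the function $x(i):=e_i^*(x)$, which tends to zero. Products and inequalities between vectors are understood coordinatewise, and $\|x\|_\infty$ and $\|x\|_2$ are norms of the coefficient sequence.

Following [6], a branch greedy algorithm with parameter $\tau$ assigns an index $\mathcal G^\tau(x)$ to each $x\neq0$, in such a way that:

(a) $\mathcal G^\tau(x)$ belongs to $V:=\{|x|\ge\tau\|x\|_\infty\}$;

(b) it is unchanged when $x$ is multiplied by a nonzero scalar;

(c) it is determined by $V$ and $P_Vx$.

The selected term is subtracted and the rule is applied again. The sum of the first $n$ selected terms is $\mathcal G_n^\tau(x)$. The basis is $BQG(\tau)$ if some such algorithm satisfies $\|\mathcal G^\tau_n(x)\|\le K\|x\|$ for all $n$ and $x$.

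**Definition 2.1.** A *$\tau$-branch* of $x$ is an enumeration $(i_k)$ of $\operatorname{supp}x$ with $|x(i_k)|\ge\tau|x(i_l)|$ whenever $k<l$. The basis has property $B(\tau,K)$ if every finitely supported $x$ has a $\tau$-branch whose partial sums have norm at most $K\|x\|$.

Since coefficients tend to zero, weak thresholding exhausts the support and produces a branch.

Assume $B(\tau,K)$ for the rest of this section. From now on $C$ denotes a constant depending only on $\tau$ and $K$, while $C_M$ may also depend on $M$. Both may change from line to line. A *$t$-cut* of $x$ is a set $A$ such that
$$\{|x|\ge t\}\subset A\subset\{|x|\ge\tau t\}\qquad\text{and}\qquad\|P_Ax\|\le K\|x\|.$$

**Lemma 2.2.** *Every $x\in X$ has a $t$-cut for every $t>0$.*

**Proof.** For finitely supported $x$, take the shortest initial segment of the given branch that contains $\{|x|\ge t\}$. In general choose finitely supported $x_k\to x$ agreeing with $x$ on the finite set $F=\{|x|\ge\tau t/2\}$. For large $k$ the $t$-cuts of $x_k$ lie in $F$. One of them occurs for infinitely many $k$, and it is a $t$-cut of $x$. $\square$

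Call a finitely supported vector $u$ *flat* if $1\le|u|\le\tau^{-2}$ on its support. For finite $A$, let $\operatorname{per}(A)$ be the least norm of a flat vector with support $A$.

**Lemma 2.3.** *For $x\in X$ and finite sets $A,A'$:*

(i) *if $A$ is a $t$-cut of $x$, then $\operatorname{per}(A)\le C\|x\|/t$;*

(ii) $\|P_Ax\|\le C(\|x\|+\operatorname{per}(A)\|x\|_\infty)$;

(iii) $\operatorname{per}(A\triangle A')\le C(\operatorname{per}(A)+\operatorname{per}(A'))$.

**Proof.** (i) Put $y=P_Ax/(\tau t)$, and let $A_k$ be a $\tau^{-k}$-cut of $y$. Then $A=A_0\supset A_1\supset\cdots$, and $\tau^{1-k}\le|y|<\tau^{-1-k}$ on $A_k\setminus A_{k+1}$. Hence $\sum_{k\ge0}\tau^{k-1}P_{A_k\setminus A_{k+1}}y$ is flat, has support $A$, and has norm at most $C\|y\|$.

(ii) We may assume $\|x\|_\infty=1$. Let $u$ be flat with support $A$, and put $z=x+3u/\tau$. Then $|z|\ge2/\tau$ on $A$ and $|z|\le1$ elsewhere. So $A$ is the only possible $(2/\tau)$-cut of $z$, and $\|P_Az\|\le K\|z\|$. Now use $P_Ax=P_Az-3u/\tau$.

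(iii) If $u,u'$ are flat with supports $A,A'$, then $u-P_{A'}u+u'-P_Au'$ is flat with support $A\triangle A'$. Apply (ii). $\square$

## 3. Convergence

**Theorem 3.1.** *For a semi-normalized bounded Markushevich basis the following are equivalent.*

(i) *Every $x\in X$ has, for some $\tau(x)>0$, a $\tau(x)$-branch with bounded partial sums.*

(ii) *$B(\tau,K)$ holds for some $\tau$ and $K$.*

(iii) *Some branch greedy algorithm converges for every $x$.*

(iv) *The basis is $BQG(\tau)$ for some $\tau$.*

(v) *Some branch greedy algorithm is uniformly bounded and converges for every $x$.*

*Under $B(\tau,K)$, the algorithm in* (v) *can be chosen with weakness parameter $\tau^3/5$ and bound $C_M$.*

**Proof.** Clearly (v) implies (iii) and (iv), and each of these implies (i).

(i) $\Rightarrow$ (ii). We use a gliding hump, as in [12] and [6]. A new index can be inserted into a $\tau$-branch just before the first index carrying a coefficient of smaller modulus, or at the end if there is none. The result is again a $\tau$-branch. Hence, if (ii) fails, it still fails after finitely many basis vectors are deleted.

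We can then choose disjointly and finitely supported vectors $x_k$, $k\ge2$, as follows. First fix $\|x_k\|\le2^{-k}$ so small that $kM\|x_k\|$ is less than the modulus of every nonzero coefficient of the earlier vectors. Then choose $x_k$ of this norm so that each of its $(1/k)$-branches has a partial sum of norm greater than $k$.

For $k>1/\tau$, any $\tau$-branch of $\sum x_k$ lists $\operatorname{supp}x_k$ consecutively, in an order that is a $(1/k)$-branch of $x_k$. Its partial sums are therefore unbounded, and (i) fails.

(ii) $\Rightarrow$ (v). Put $\theta=\tau^3/5$. Given $x\ne0$, let $t=\|x\|_\infty$ and $V=\{|x|\ge\theta t\}$, and let $i_0$ be the least index with $|x(i_0)|=t$. Call $E$ *eligible* if
$$\{|x|\ge\tau t\}\subset E\subset\{|x|\ge\tau^2t\}.$$
Choose the eligible set minimizing
$$\inf\{\|P_{V\setminus E}x+w\|:\ w\in X,\ \|w\|_\infty\le\theta t\}.\tag{2}$$
Break ties by taking $V\setminus E$ first in a fixed enumeration of the finite sets.

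For finitely supported $v$, let $h(v)$ be the minimum, over all orderings of its support, of the largest norm of a tail sum. Then $h(v)\le(K+1)\|v\|$. If $E=\{i_0\}$, select $i_0$. Otherwise select the least index that begins an optimal ordering for $v=P_{E\setminus\{i_0\}}x$. This rule satisfies (a)–(c) with parameter $\theta$.

Suppose that it selects $i\ne i_0$. For the residual, $t$ and $i_0$ are unchanged. Its eligible sets are the sets $E'\setminus\{i\}$ with $E'$ eligible for $x$ and $i\in E'$, and their complements in the new $V$ are the old complements. So the next choice is $E\setminus\{i\}$.

The algorithm therefore runs in rounds. A round removes $E$, ending with $i_0$, and $h(v)$ does not increase during the round. Let $x_k$ be the residual after $k$ rounds and put $t_k=\|x_k\|_\infty$. Then $t_{k+1}<\tau t_k$ as long as $x_k\ne0$. Every residual between $x_k$ and $x_{k+1}$ has norm at most
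$$C_M(\|x_k\|+\|x_{k+1}\|+t_k).\tag{3}$$

To estimate $x_{k+1}$, set
$$r(t):=\min\{\|x-P_Ax\|:\ \{|x|\ge t\}\subset A\subset\{|x|\ge\tau t\}\}\le(K+1)\|x\|.$$
We have $r(t)\to0$ as $t\to0$. Indeed, let $y$ be finitely supported. For small $t$, the residual left by a $t$-cut of $x-y$ vanishes on $\operatorname{supp}y$, and so is one of the vectors competing in $r(t)$. Thus $r(t)\le(K+1)\|x-y\|$ for small $t$.

Fix $k$ and write $t=t_k$. Let $y=x-P_Ax$ attain $r(\tau t)$, and let $y'$ attain $r(t)$. Coefficients removed in earlier rounds have modulus at least $\tau^2t_{k-1}>\tau t$, so their indices lie in $A$. Hence $A\cap\operatorname{supp}x_k$ is eligible for $x_k$, and its value in (2) is at most $\|y\|$. By the choice of $E$, there is $z$ with
$$\|z\|\le\|y\|+t,\qquad\|z-x_{k+1}\|_\infty\le2\theta t.$$

Let $D=\operatorname{supp}(x_{k+1}-y)$. On $D$ we have $\tau^2t\le|x|<\tau t$, so $y'=x$ there. At each point of $D$, one of $x_{k+1}$ and $y$ equals $x$ and the other vanishes. Thus
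$$x_{k+1}-y=P_D(y'-2y).$$
Also $|z-y|\ge(\tau^2-2\theta)t$ on $D$, and $|z-y|\le2\theta t$ elsewhere. Since $2\theta<\tau(\tau^2-2\theta)$, the set $D$ is the only possible $(\tau^2-2\theta)t$-cut of $z-y$. As $\|y'-2y\|_\infty\le3t$, Lemma 2.3(i),(ii) give
$$\|x_{k+1}\|\le C\big(r(t_k)+r(\tau t_k)+t_k\big).$$
Together with (3), this proves uniform boundedness and convergence. $\square$

## 4. Capacities

From here through Proposition 6.1, $I$ is a finite set and $H$ is $\mathbb R^I$ with an inner product norm for which the unit vectors have property $B(\tau,K)$. The estimates will not involve $M$. We write $\mu$ for the uniform probability on $I$, and $L_2(J)$ for $L_2(\mu|_J)$. Fix $L\ge\max(2,\log|I|)$.

The *capacity* of $S\subset I$ is
$$\operatorname{cap}(S):=\min\{\|f\|:\ |f|\ge1\text{ on }S\}.$$
It is monotone in $S$. The first lemma uses the fact that a branch adds one index at a time.

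**Lemma 4.1.** *There is $\beta=\beta(K)$ with the following property. For $0<\eta\le1/2$, every $S\subset I$ has a partition into at most $\eta^{-\beta}$ sets, each of which is a singleton or has capacity at most $\eta\operatorname{cap}(S)$.*

**Proof.** By iteration it suffices to treat $\eta=1/2$. Let $f$ attain $\operatorname{cap}(S)$. Order its support by a branch so that $\|P_Uf\|\le2K\|f\|$ for every interval $U$. From left to right, remove shortest intervals $U_1,\dots,U_N$ with $\operatorname{cap}(U_r\cap S)>\|f\|/2$, for as long as possible. Separating the last index of each $U_r$ partitions $S$ into at most $2N+1$ sets of the required kind. It remains to bound $N$.

Suppose $N\ge2^h$. Put $Q_0=U_1\cup\dots\cup U_{2^h}$. For $1\le l\le h$, let $Q_l$ consist of the left or the right half of the intervals in $Q_{l-1}$, with equal probabilities. Put $v_l=P_{Q_l}f$. The vectors $d_l=v_l-v_{l-1}/2$ are martingale differences of norm at most $2K\|f\|$, and
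$$\sum_{l=1}^hv_l=2\sum_{l=1}^hd_l+v_0-v_h.$$
For some outcome, therefore, $h^{-1}\sum_{l=1}^h v_l$ has norm at most $8Kh^{-1/2}\|f\|$. This vector equals $f$ on $Q_h$, which is one of the $U_r$. Hence $h<256K^2$. $\square$

For $J\subset I$ and $\lambda>0$, let $d(J,\lambda)$ be the largest dimension of a subspace on which $\|f\|\le\lambda\|f\|_{L_2(J)}$. It is monotone in $J$.

**Lemma 4.2.** *If $d=d(J,\lambda)\ge1$, there is a nonempty $S\subset J$ with*
$$\mu(S)\le8/d,\qquad\operatorname{cap}(S)^2\le L^C\lambda^2\mu(S).$$

**Proof.** Choose $\phi_1,\dots,\phi_d$, orthonormal in $L_2(J)$, with $\|\phi_r\|\le\lambda$. Put $\Phi(i)=(\phi_r(i))_r\in\mathbb R^d$. Then $\int_J|\Phi|^2d\mu=d$, and so $|\Phi|^2\le d|I|$ on $J$. By a dyadic decomposition there is $D\ge d/2$ such that
$$J':=\{i\in J:\ D\le|\Phi(i)|^2<2D\}$$
satisfies $D\mu(J')\ge d/(CL)$.

Call $i,i'\in J'$ *close* if $|\langle\Phi(i),\Phi(i')\rangle|\ge\frac12|\Phi(i)||\Phi(i')|$. Since
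$$\int_J\langle\Phi(i),\Phi(i')\rangle^2\,d\mu(i')=|\Phi(i)|^2,$$
the points close to a given $i$ have measure at most $4/D\le8/d$.

Let $g=D^{-1/2}\sum_r\gamma_r\phi_r$, where the $\gamma_r$ are independent standard Gaussians. Then $\mathbb E\|g\|^2\le CL\lambda^2\mu(J')$, and $g(i)$ has variance between $1$ and $2$ for $i\in J'$. If $i,i'$ are not close, the correlation of $g(i)$ and $g(i')$ has modulus at most $1/2$. The event $\{|g(i)|\ge1,\ |g(i')|<\tau\}$ then has probability at least $1/C$.

By a union bound and Markov's inequality, there are realizations $g_1,\dots,g_k$, with $k\le CL$, such that:

- this event occurs for some $g_l$, for each pair that is not close;
- each $i\in J'$ satisfies $|g_l(i)|\ge1$ for some $l$;
- $\sum_l\|g_l\|^2\le CL^2\lambda^2\mu(J')$.

Let $A_l$ be a $1$-cut of $g_l$. These sets cover $J'$ and separate all pairs that are not close. By Lemma 2.3(i) there are flat vectors $u_l$ with support $A_l$ and norm at most $R$, where $R^2=CL^2\lambda^2\mu(J')$.

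For $U\subset\{1,\dots,k\}$ put $\chi_U=\prod_{l\in U}(1-2\cdot1_{A_l})$. Applying Lemma 2.3(iii) along a balanced binary tree shows that the symmetric difference of the $A_l$, $l\in U$, has $\operatorname{per}$ at most $L^CR$. By Lemma 2.3(ii), $\|\chi_Uu_l\|\le L^CR$. Let $Q$ range over the atoms generated by $A_1,\dots,A_k$. Orthogonality of the Walsh characters gives
$$\sum_Q\|P_Qu_l\|^2=2^{-k}\sum_U\|\chi_Uu_l\|^2\le L^CR^2.$$
Each atom meeting $J'$ lies in some $A_l$, and then $\operatorname{cap}(Q)\le\|P_Qu_l\|$. Summing over $l$,
$$\sum_Q\operatorname{cap}(Q\cap J')^2\le L^C\lambda^2\mu(J').$$
So some nonempty $S=Q\cap J'$ satisfies the capacity estimate. Its points are mutually close, which gives $\mu(S)\le8/d$. $\square$

**Lemma 4.3.** *There is $\gamma=\gamma(\tau,K)\ge1$ with the following property. If $\|1_I\|\le1$ and $\mu(J)\ge2\lambda^{-2}$, there are $J'\subset J$ and $n\ge1$ such that*
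$$\mu(J')\ge L^{-\gamma}\mu(J),\qquad d(J',\lambda)\le n,$$
*and $J'$ has a partition into sets $S$ with $\mu(S)\le16/n$ and $\operatorname{cap}(S)^2\le L^\gamma\lambda^2\mu(S)$.*

**Proof.** Remove sets from $J$ by Lemma 4.2 until less than half of its measure remains. Before each removal, the remaining set has $1\le d(\cdot,\lambda)\le|I|$, the lower bound coming from $1_I$. For some dyadic $n$, the steps at which this dimension lies in $(n/2,n]$ remove measure at least $\mu(J)/(CL)$. Let $J'$ be the union of the sets removed at those steps. It lies in the set remaining before the first of them, so $d(J',\lambda)\le n$. $\square$

## 5. Random thinning

In this section we assume that $\|1_I\|\le\varepsilon:=2^{-\ell}$, where $\ell\ge1$ is an integer. Lemma 2.3, applied to $x=1_I$, shows that every $t$-cut $A$ of a vector $f$ satisfies
$$\|1_A\|\le C(\|f\|/t+\varepsilon).\tag{4}$$

**Lemma 5.1.** *Let $B$ be a random subset of $I$ and put $\rho(i)=\mathbb P(i\in B)$. There is $F\in H$ with $0\le F\le1$ such that*
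$$\tfrac18(\sqrt\rho-\varepsilon)\le F\le C\sqrt\rho,\qquad\|F\|^2\le C\ell^2(\mathbb E\|1_B\|^2+\varepsilon^2).$$

**Proof.** Put $g=\sum_{A\subset I}\gamma_A\mathbb P(B=A)^{1/2}1_A$, with independent standard Gaussians $\gamma_A$. Then $g(i)$ has variance $\rho(i)$, and $\mathbb E\|g\|^2=\mathbb E\|1_B\|^2$. Let $A_k$ be the first $2^{-k}$-cut of $g$ in a fixed enumeration, and put
$$F=\mathbb E\sum_{k=1}^\ell2^{-k}1_{A_k}.$$
The norm estimate follows from (4). The sum is at most $2|g|/\tau$, which gives the upper pointwise bound. If $\sqrt{\rho(i)}\ge\varepsilon$, choose $1\le k\le\ell$ with $2^{-k}\le\sqrt{\rho(i)}\le2^{1-k}$. Then $i\in A_k$ with probability at least $1/4$, which gives the lower bound. $\square$

The next result turns an estimate on each member of a partition into an estimate for all sets at once. It will be essential that the bound is quadratic in $\|1_B\|$.

**Proposition 5.2.** *Let $\nu$ be a measure of mass at most $2$, carried by a union of disjoint sets $S$. Suppose that $0<p_S\le1$ and*
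$$\nu(B)\le p_S\operatorname{cap}(B)^2\qquad(B\subset S).\tag{5}$$
*Let $\xi_S$ be independent $\{0,1\}$-valued variables with means $p_S$, and put $\nu'=\sum_S\xi_Sp_S^{-1}\nu|_S$. With probability at least $9/10$,*
$$\nu'(B)\le C\nu(B)+C\ell^4(\|1_B\|^2+\varepsilon^2)\qquad\text{for all }B\subset I.\tag{6}$$

**Proof.** For a scalar or $H$-valued function $G$ of $\xi$, let $E_SG$ be its average over $\xi_S$. Let $G^S$ be its value with $\xi_S=1$, and $\partial_SG$ the difference of its values with $\xi_S=1$ and $\xi_S=0$. Put $\mathcal N=\sum_S(\mathrm{Id}-E_S)$ and $T_t=e^{-t\mathcal N}$. Thus $T_t$ resamples each variable independently with probability $1-e^{-t}$. The Dirichlet form is
$$\mathcal E(G)=\mathbb E\langle G,\mathcal NG\rangle=\sum_Sp_S(1-p_S)\mathbb E\|\partial_SG\|^2.$$
The spectral theorem gives
$$\mathcal E(T_sG)\le s^{-1}\mathbb E\|G\|^2,\qquad\mathbb E\|T_sG\|^2\ge\mathbb E\|G\|^2-2s\,\mathcal E(G).\tag{7}$$

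We also use a standard entropy estimate (compare [4]). If $\phi$ is $\{0,1\}$-valued with mean $a>0$, then
$$\int_0^1\mathcal E\big(\sqrt{T_t\phi}\big)\,dt\le\tfrac14a\log(1/a).\tag{8}$$
Indeed, $\mathbb E[T_t\phi\log T_t\phi]$ starts at $0$ and is always at least $a\log a$. Its derivative is at most $-4\mathcal E(\sqrt{T_t\phi})$, because $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$.

If $|f|\le1$, applying (5) to the sets $S\cap\{|f|\ge2^{-k}\}$, $1\le k\le\ell$, yields
$$\int_Sf^2\,d\nu\le\varepsilon^2\nu(S)+4\ell p_S\|f\|^2.\tag{9}$$
Put $s=1/(2\ell)$. Let $F=F(\xi)\in H$ satisfy $0\le F\le1$, and put $w=T_sF$. We have $w^S=E_Sw+(1-p_S)\partial_Sw$. Use Jensen's inequality on the first term, and (9) and (7) on the second. This gives
$$\sum_S\int_S\mathbb E(w^S)^2\,d\nu\le2\int\mathbb EF^2\,d\nu+4\varepsilon^2+16\ell^2\,\mathbb E\|F\|^2.\tag{10}$$

Now let $B=B(\xi)$ be any random set, and write
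$$\Delta=\mathbb E\nu(B)+\ell^4(\mathbb E\|1_B\|^2+\varepsilon^2).$$
Fix $0<t\le1$. For each $\xi$, apply Lemma 5.1 to the set obtained after resampling, for which $\rho=T_t1_B(\xi)$. For the resulting function $F(\xi)$, the right side of (10) is at most $C\Delta$.

For $i\in S$ put $\phi_i=(1_B(i))^S$ and $a_i=\mathbb E\phi_i$. Every $G\ge0$ satisfies $(T_uG)^S\ge e^{-u}T_u(G^S)$. Hence
$$8w^S(i)+\varepsilon\ge e^{-s-t/2}\,T_s\sqrt{T_t\phi_i},$$
and (10) gives
$$\int\mathbb E\big(T_s\sqrt{T_t\phi_i}\big)^2\,d\nu(i)\le C\Delta.$$
Integrate over $0<t\le1$. If $a_i\ge\varepsilon^2$, then by (7) and (8) the resulting integrand is at least
$$a_i\Big(1-\frac s2\log\frac1{a_i}\Big)\ge\frac{a_i}2.$$
It follows that $\mathbb E\nu'(B)=\int a_i\,d\nu(i)\le C_0\Delta$, with $C_0=C_0(\tau,K)$.

Finally choose $B(\xi)$ to maximize $\nu'(B)-C_0\nu(B)-C_0\ell^4\|1_B\|^2$. The maximum is nonnegative and has mean at most $C_0\ell^4\varepsilon^2$. Markov's inequality gives (6). $\square$

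## 6. Branch quasi-greedy systems in Hilbert space

We shall use two standard facts.

- *Bernstein's inequality.* A sum of independent centered variables, bounded by $\kappa$ and with total variance $v$, exceeds $\delta$ in modulus with probability at most $2\exp(-\delta^2/(2v+2\kappa\delta/3))$.
- *The Sauer–Shelah bound.* If $W\subset\mathbb R^I$ has dimension at most $n$, there are at most $(|I|+1)^{n+1}$ sets of the form $\{z>s\}$ with $z\in W$ and $s\in\mathbb R$.

**Proposition 6.1.** *There are $\varepsilon>0$, $L_0$ and $q$, depending only on $\tau$ and $K$, with the following property. Suppose that $L\ge\max(L_0,\log|I|)$ and*
$$\|1_I\|\le\varepsilon,\qquad\|f\|_{L_2(I)}\le L\|f\|\quad(f\in H).$$
*Then $\operatorname{cap}(\{i\})^2\le L^q/|I|$ for some $i\in I$.*

**Proof.** Put $m=2^\ell$ and $\varepsilon=1/m$, where $\ell$ will be chosen at the end. The constants $C$ do not depend on $m$. We write $o(1)$ for quantities that tend to zero uniformly as $L\to\infty$ with $\tau,K,m$ fixed, and we take $L$ large throughout. With $\beta$ and $\gamma$ from Section 4, define
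$$b=4\beta+4,\qquad\lambda_0=L^{\gamma m+2},\qquad\lambda_{j+1}=\lambda_j^b,$$
and define $q$ by $L^q=\lambda_m^2$. Suppose, for a contradiction, that
$$\operatorname{cap}(\{i\})^2>\lambda_m^2\,\mu(\{i\})\qquad(i\in I).\tag{11}$$

*Step 1. Partitions and subspaces.* Starting from $I$, apply Lemma 4.3 successively with $\lambda_0,\dots,\lambda_{m-1}$. We obtain a set $J^*$ with $\mu(J^*)\ge L^2/\lambda_0$, and numbers $n_j\ge1$ with $d(J^*,\lambda_j)\le n_j$ for $j<m$. Restricting the $j$th partition to $J^*$ gives a partition satisfying
$$\sum_S\operatorname{cap}(S)^2\le\lambda_j^3,\qquad\max_S\operatorname{cap}(S)^2\le\lambda_j^3/n_j.$$
Refine it by Lemma 4.1 with $\eta=\lambda_j^{-4}$. The sum of the squared capacities is then at most $\lambda_j^{b-1}$. By (11), the singletons of the refined partition have total measure at most $1/\lambda_0$.

Choose an orthonormal basis $(\phi_r)$ of $H$ that is also orthogonal in $L_2(J^*)$. For $0\le j\le m$ put
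$$W_j=\operatorname{span}\{\phi_r:\ \|\phi_r\|_{L_2(J^*)}\ge1/\lambda_j\}.$$
These spaces increase, and $\dim W_j\le n_j$ for $j<m$. The orthogonal projection $\Pi_j$ of $H$ onto $W_j$ is also a contraction for $L_2(J^*)$. For $j<m$, the function $\sum_{\phi_r\in W_j}\phi_r^2$ has integral at most $L^2n_j$ over $J^*$. So it exceeds $\lambda_j^2n_j$ on a subset of $J^*$ of measure at most $1/\lambda_0$.

Delete these subsets and the singletons from $J^*$, for all $j<m$. The remaining set $J$ has $\mu(J)\ge(L^2-2m)/\lambda_0\ge1/\lambda_0$. For each $j<m$ it has a partition $\mathcal P_j$ with
$$\sum_{S\in\mathcal P_j}\operatorname{cap}(S)^2\le\lambda_j^{b-1},\qquad\max_{S\in\mathcal P_j}\operatorname{cap}(S)^2\le\kappa_j:=\lambda_j^{-5}/n_j.\tag{12}$$
By the Cauchy–Schwarz inequality,
$$|\Pi_jf(i)|\le\lambda_jn_j^{1/2}\|f\|\qquad(i\in J).\tag{13}$$

*Step 2. The measures.* Let $\nu_0$ be the uniform probability on $J$. We construct measures $\nu_j\le\lambda_j\mu$ on $J$, $j\le m$, such that for $j<m$:

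(A) $|\nu_{j+1}\{z>s\}-\nu_j\{z>s\}|\le1/\lambda_j$ for all $z\in W_j$ and $s\in\mathbb R$;

(B) inequality (6) holds with $\nu=\nu_j$ and $\nu'=\nu_{j+1}$;

(C) there is a set $A_j$ with $\|1_{A_j}\|\le C$, $\nu_{j+1}(A_j)\ge1/3$ and $\mu(A_j\cap J^*)\le C\lambda_j^{-2}$.

Taking $z=0$ in (A) gives $\nu_j(J)=1+o(1)\le2$. The bound $\nu_j\le\lambda_j\mu$ gives
$$\int w^2\,d\nu_j\le\|w\|^2/\lambda_j\qquad(w\perp W_j).\tag{14}$$

Suppose that $\nu_j$ has been constructed. For a subset $S$ of a member of $\mathcal P_j$, let $u_S$ attain $\operatorname{cap}(S)$ and put $v_S=u_S-\Pi_ju_S$. By (12) and (13),
$$v_S\perp W_j,\qquad\|v_S\|\le\operatorname{cap}(S),\qquad|v_S|\ge1/2\ \text{ on }S.$$
In particular, (14) gives $\nu_j(S)\le\operatorname{cap}(S)^2$.

Put $p_*=\lambda_j^{1-b}$, and subdivide each member of $\mathcal P_j$ as follows. Among the nonempty subsets of the part that remains, choose $S$ maximizing $\nu_j(S)/\operatorname{cap}(S)^2$. If this ratio is at least $p_*$, call it $p_S$, remove $S$, and continue. Otherwise take the whole remaining part as the last piece $S$, with $p_S=p_*$. Then (5) holds, $p_*\le p_S\le1$, and
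$$\sum_Sp_S\operatorname{cap}(S)^2\le\nu_j(J)+p_*\lambda_j^{b-1}\le3.$$
The random measure $\nu'$ of Proposition 5.2 satisfies $\nu'\le p_*^{-1}\nu_j\le\lambda_{j+1}\mu$.

For a fixed set $Z$, the difference $\nu'(Z)-\nu_j(Z)$ is a sum of independent centered variables. By (5) and (12), they are bounded by $\kappa_j$ and have total variance at most $2\kappa_j$. So the probability that $\nu'$ violates (A) is at most
$$2(|I|+1)^{n_j+1}\exp(-\lambda_j^3n_j/5)=o(1).$$
We can therefore fix $\xi$ so that $\nu_{j+1}:=\nu'$ satisfies (A) and (B), and $\sum_S\xi_S\operatorname{cap}(S)^2\le30$.

Now put $x=\sum_S\pm\xi_Sv_S$, with independent random signs. Then $\mathbb E\|x\|^2\le30$. At each point of a selected piece, $|x|\ge1/2$ with probability at least $1/2$. Thus some choice of signs gives
$$\nu_{j+1}\{|x|\ge1/2\}-\|x\|^2/300\ge1/3.$$
In particular $\|x\|^2\le600$. A $\frac12$-cut $A_j$ of $x$ satisfies (C), by (4) and because $x\perp W_j$.

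*Step 3. An upper bound for $\nu_m$.* We claim that every set $A$ with $\|1_A\|\le1$ satisfies
$$\nu_m(A)\le\nu_0(A)+C\ell^4(\|1_A\|^2+1/m)+o(1).\tag{15}$$
Put $z_j=\Pi_j1_A$ and $d_j=z_{j+1}-z_j$, and let $B_j$ be a $\frac14$-cut of $d_j$. Then
$$A\subset\{z_j>1/2\}\cup B_j\cup\{|1_A-z_{j+1}|\ge1/4\}.$$
By (A) and (14),
$$\nu_{j+1}\{z_j>1/2\}\le\nu_j\{z_j>1/2\}+o(1)\le\nu_j(A)+o(1).$$
By (14), the third set has $\nu_{j+1}$-measure $o(1)$. Since $d_j\perp W_j$ and $|d_j|\ge\tau/4$ on $B_j$, also $\nu_j(B_j)=o(1)$. Applying (B) and (4) to $B_j$, we obtain
$$\nu_{j+1}(A)\le\nu_j(A)+C\ell^4(\|d_j\|^2+\varepsilon^2)+o(1).$$
Summing over $j$ proves (15), because $\sum_j\|d_j\|^2\le\|1_A\|^2$.

*Step 4. A vector that cannot be cut.* Put
$$f_j=(\Pi_{j+1}-\Pi_j)1_{A_j},\qquad f=\frac1m\sum_{j<m}f_j.$$
The $f_j$ are orthogonal, so $\|f\|^2\le C/m$. Also $f\perp W_0$.

By (C),
$$\int(\Pi_j1_{A_j})^2\,d\nu_j\le\lambda_j\,\mu(A_j\cap J^*)=o(1).$$
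Hence (A) gives $\nu_{j+1}\{|\Pi_j1_{A_j}|>1/100\}=o(1)$. The same estimate holds for $1_{A_j}-\Pi_{j+1}1_{A_j}$, by (14). Therefore
$$\nu_{j+1}\{f_j>9/10\}\ge1/3-o(1),\qquad\nu_{j+1}\{f_j<-1/50\}=o(1).$$
Since $f_j\in W_k$ for all $k>j$, property (A) transfers both estimates to $\nu_m$.

It follows that, on a set of $\nu_m$-measure at least $1/6-o(1)$, at least $m/6$ of the $f_j$ exceed $9/10$ and none is below $-1/50$. On this set $f>1/10$.

Let $A$ be a $\frac1{10}$-cut of $f$. Then $\nu_m(A)\ge1/6-o(1)$. On the other hand, $\|1_A\|^2\le C/m$ by (4), and $\nu_0(A)=o(1)$ by (14). For large $m$, (15) applies and gives
$$1/6\le C\ell^42^{-\ell}+o(1).$$
Choosing first $\ell$ and then $L_0$ large gives a contradiction. $\square$

We can now prove the main result. By Theorem 3.1, its hypothesis holds whenever every vector has a branch with bounded partial sums.

**Theorem 6.2.** *Let $(e_i)$ be a semi-normalized bounded Markushevich basis of a Hilbert space, with property $B(\tau,K)$. There is $\alpha=\alpha(\tau,K)$ such that, for $n\ge2$ and $|\operatorname{supp}x|\le n$,*
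$$C_M^{-1}(\log n)^{-\alpha}\|x\|_2\le\|x\|\le C_M(\log n)^{1/2}\|x\|_2.$$

**Proof.** Fix a set $A$ of $n$ indices and signs $\epsilon_i$. Let $\xi_i$ be independent $\{0,1\}$-valued variables with mean $p=\tau/3$, and put $z=\sum_{i\in A}\epsilon_i(\xi_i-p)e_i$. Its only possible $(1-p)$-cut is $\{i\in A:\xi_i=1\}$. Taking expectations gives
$$p(1-p)\Big\|\sum_{i\in A}\epsilon_ie_i\Big\|\le K\,\mathbb E\|z\|\le KM\sqrt n.$$
By convexity,
$$\|x\|\le C_M|\operatorname{supp}x|^{1/2}\|x\|_\infty.\tag{16}$$
Split the decreasing rearrangement of $x$ into blocks of lengths $1,2,4,\dots$. Then (16) and the Cauchy–Schwarz inequality give the upper estimate.

For the lower estimate, fix $n$ indices, and let $\Lambda$ be the best constant in $\|x\|_2\le\Lambda\|x\|$ on their span. Choose $x$ there with $\|x\|_2=1$ and $\|x\|=1/\Lambda$. For some $t>0$,
$$t^2\,|\{t\le|x|<2t\}|\ge1/(C\log n).$$
Let $A$ be a $t$-cut and $A'$ a $(2t/\tau)$-cut of $x$. Then $A'\subset\{|x|\ge2t\}\subset A$. With $I=A\setminus A'$ and $y=P_Ix$, we have
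$$\|y\|\le2K/\Lambda,\qquad\tau t\le|y|\le2t/\tau\ \text{ on }I,\qquad t^2|I|\ge1/(C\log n).$$

Take $\varepsilon,L_0,q$ from Proposition 6.1 for the parameters $\tau^3/2$ and $K$. Give $\mathbb R^I$ the inner product norm
$$\|f\|':=\frac{\varepsilon\Lambda}{2K}\|fy\|.$$
A $\tau$-branch of $fy$ is a $(\tau^3/2)$-branch of $f$, so this norm has property $B(\tau^3/2,K)$. Moreover $\|1_I\|'\le\varepsilon$, and
$$\|f\|_{L_2(I)}\le\frac{\|fy\|_2}{\tau t|I|^{1/2}}\le\frac{\Lambda\|fy\|}{\tau t|I|^{1/2}}\le C(\log n)^{1/2}\|f\|'.$$
So Proposition 6.1 applies with $L=C\log n$. It provides $i$ and $f$ with $|f(i)|\ge1$ and $\|f\|'\le L^{q/2}|I|^{-1/2}$. Hence
$$\tau t\le M\|fy\|\le\frac{2KM}{\varepsilon\Lambda}L^{q/2}|I|^{-1/2},$$
and $\Lambda\le C_M(\log n)^{(q+1)/2}$. $\square$

**Corollary 6.3.** *Under the hypotheses of Theorem 6.2, $k_n\le C_M(\log n)^{\alpha+1}$ for $n\ge2$. Moreover, if $0<\theta\le1$, $|G|=n$, and $|x(i)|\ge\theta|x(l)|$ for all $i\in G$ and $l\notin G$, then*
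$$\|x-P_Gx\|\le C_M\theta^{-1}(\log n)^{\alpha+1}\sigma_n(x).$$

**Proof.** Let $x_k^*$ be the $k$th largest modulus of a coefficient of $x$. If $x_k^*>0$, an $x_k^*$-cut has some cardinality $N\ge k$, and Theorem 6.2 gives $\tau x_k^*\sqrt N\le C_M\log^\alpha(N+1)\|x\|$. Consequently
$$x_k^*\le C_Mk^{-1/2}\log^\alpha(k+1)\|x\|.\tag{17}$$
For $|A|\le n$ this yields $\|P_Ax\|_2\le C_M(\log n)^{\alpha+1/2}\|x\|$. The upper estimate in Theorem 6.2 now bounds $k_n$.

The rest is the usual argument of [9] and [12]. Let $y$ be supported in a set $B$ with $|B|=n$, and put $k=|B\setminus G|=|G\setminus B|$. Then
$$x-P_Gx=(x-y)-P_{G\cup B}(x-y)+P_{B\setminus G}x.$$
The first two terms are controlled by $k_{2n}$. If $k\ge1$, then $|x|\le\theta^{-1}(x-y)^*_k$ on $B\setminus G$. By (16) and (17), the last term has norm at most $C_M\theta^{-1}(\log n)^\alpha\|x-y\|$. $\square$

**Remark 6.4.** These results also hold for complex scalars. Sections 2 and 3 need no change. For any unimodular numbers $\epsilon_i$, the real span of $(\epsilon_ie_i)$ is a real inner product space with property $B(\tau,K)$. Choosing the $\epsilon_i$ to be the phases of the coefficients of $x$ gives Theorem 6.2, and the corollary follows as before.

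## 7. Examples

**Example 7.1.** Let $0<\delta<1$. The trigonometric system is a Schauder basis of $L_2([-\pi,\pi],|s|^\delta ds)$ by Babenko's theorem [1], and it is not QG by Nielsen's theorem [11]. The $n$th Dirichlet kernel has norm of order $n^{(1-\delta)/2}$ [7, Lemma 3.7], which violates the lower estimate of Theorem 6.2. By Theorem 3.1, there is therefore a single function all of whose branches, for all weakness parameters, have unbounded partial sums.

By Parseval's identity, the square of the norm of this space is equivalent to
$$\sum_{j\ne k}\frac{|x(j)-x(k)|^2}{|j-k|^{1+\delta}}.$$
So contractions of the scalar field that fix zero act uniformly boundedly on the coefficients. In particular, soft thresholding is uniformly bounded. The obstruction comes from having to keep or discard each coefficient whole.

The last result shows that the logarithmic bounds single out $p=2$ in the scale of $L_p$ spaces. For $p>1$ we use the familiar rotation of two bases, as in [7, Proposition 3.10].

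**Proposition 7.2.** *If $1\le p<\infty$ and $p\neq2$, then $L_p[0,1]$ has a semi-normalized BQG Schauder basis with $k_n\ge c\,n^{|1/p-1/2|}$ for some $c>0$. The same lower bound holds for the norms of the $n$-term greedy sums of suitable unit vectors.*

**Proof.** For $p=1$ take the Haar basis. It is BQG by [8], and its greedy sums can grow linearly [6, proof of Proposition 3.1].

For $p>1$ put $r=\max(p,2)$ and $s=\min(p,2)$. The norm
$$\|x\|=\big\|(x(2k-1)+x(2k))_k\big\|_{\ell_r}+\big\|(x(2k-1)-x(2k))_k\big\|_{\ell_s}$$
makes the unit vectors a Schauder basis of a space isomorphic to $\ell_p\oplus\ell_2$.

Call a pair $(u,v)=(x(2k-1),x(2k))$ *balanced* if $v\ne0$ and $1/2\le u/v\le2$. Treat each balanced pair as one item, of size $\max(|u|,|v|)$, and every other coefficient as a separate item. Listing the items in decreasing order of size gives a $\frac12$-branch.

In a partial sum, the complete pairs contribute at most $\|x\|$. At most one balanced pair is split, and it contributes at most $\|x\|$. An unbalanced pair satisfies $\max(|u|,|v|)\le2|u-v|$, so the split unbalanced pairs together contribute at most $4\|x\|$. Hence $B(1/2,6)$ holds.

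On the other hand, $\sum_{k\le n}e_{2k}$ is a greedy sum of $\sum_{i\le2n}e_i$, and
$$\Big\|\sum_{k\le n}e_{2k}\Big\|\ge n^{1/s},\qquad\Big\|\sum_{i\le2n}e_i\Big\|=2n^{1/r}.$$

Finally, $L_p$ is isomorphic to $L_p\oplus\ell_p\oplus\ell_2$. Adjoin the normalized Haar basis of the first summand, treating its coefficients as separate items. Since that basis is unconditional, $B(1/2,K)$ holds for some $K$. Theorem 3.1 completes the proof. $\square$
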